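# The Arithmetic Cost of Determinisation in Invariant-Based Heap Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heap encodings allow solvers for integer Horn clauses to verify programs with unbounded data structures. The time-indexed heap invariants of Esen, Rümmer and Weber give a sound and complete encoding, provided that the program is first determinised by drawing its choices from an extra input, the *seed*. We ask what an invariant written in a decidable arithmetic can gain from the seed. For *restartable* programs, which can always return to their initial location and variable values, we prove a dichotomy. Either the encoding is already safe without a seed, or every heap invariant, under every determinisation by finitely many integers, defines multiplication. From a linear heap invariant of such a program, the seed can be eliminated altogether. For arbitrary programs and the binary seed of the original paper, a linear heap invariant achieves exactly a case split on boundedly many initial choices. These results concern predicates with no history arguments beyond the encoding's counters and location tags. When arbitrary integer history variables are allowed, we show that tracking k heap cells is as strong as tracking k+1 if and only if the assertion language defines multiplication.

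## 1 Introduction

Verifying programs with mutable heap data requires invariants about unboundedly many objects. Invariant-based encodings reduce this task to finding relations over integers, which can be left to a solver for Constrained Horn Clauses [5, 11, 14]. Most of these encodings lose information, so that a safe program can have an unsafe encoding.

Esen, Rümmer and Weber [8] removed this loss. Their encoding tracks one heap cell and obtains all other read results from a predicate R(*in*, *cnt*, *v*), which says that read number *cnt* on input *in* may return *v*. The encoding is complete for deterministic programs. A non-deterministic program is handled by storing its choices in the input, in the bits of an integer or in an array. The authors argue that this is no restriction, and they contrast their method with Gödel encodings of the heap, which need non-linear invariants.

The completeness theorem lets R be an arbitrary relation, whereas a solver must express R by a formula. In this paper we therefore ask: *can a formula of a decidable arithmetic make use of the seed, if the choices are coded into integers as cleverly as possible?*

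It is classical that some programs need non-linear invariants [3, 18]. Our question concerns the transformation instead: we want to know which spurious counterexamples it can remove. For programs that can always start over, it removes none, unless the invariant defines multiplication. The reason is that an invariant must then contain some information about each of unboundedly many rounds. This information may be as weak as "this round did not make those choices". It still suffices to define every finite set of numbers by one formula, which amounts to a Gödel encoding.

These results are consistent with the correctness theorems of [8]. They determine what the invariants promised by those theorems must express.

### 1.1 Contributions

1. A dichotomy for restartable programs and all integer determinisations: either an invariant exists without a seed, or every invariant defines multiplication. A linear invariant exists with some seed exactly when one exists without a seed (Theorem 4.4, Corollary 4.5).
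2. For all programs, a characterisation of what linear invariants can prove with the binary seed (Theorem 5.1).
3. A separation of integer seeds from array seeds, and an elimination result for quantifier-free invariants over a single array seed when the program can idle (Section 6.2).
4. A hierarchy in the number of tracked cells that withstands arbitrary integer history variables. It is strict exactly in the assertion languages that do not define multiplication (Theorem 6.4, Corollary 6.5).

Items 1–3 concern the heap predicates alone and place no condition on loop invariants. In them, R may take program variables and location tags as arguments, but no further history variables.

### 1.2 Organization of the Paper

Section 2 gives an example, and Section 3 fixes the definitions. Sections 4 and 5 treat arbitrary determinisations and the binary seed. Section 6 considers extensions of the encoding, and Section 7 discusses related work. The appendix contains two deferred proofs.

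## 2 Motivating Example

Listing 1 is the running example of [8] with two changes: the list length is chosen non-deterministically, and the program is repeated forever. Objects are pairs (data, next), the default object is (0, null), and `reset` sets all variables to zero.

```
while (true) {
  head := alloc(defObj); cur := head;
  while (*) {
    n := alloc(defObj); write(cur, (2, n));
    x := read(cur); cur := x.next
  }
  write(cur, (3, null)); cur := head;
  while (cur ≠ null) {
    x := read(cur);
    if (x.next ≠ null) assert(x.data = 2) else assert(x.data = 3);
    cur := x.next
  }
  reset
}
```
*Listing 1. Building and checking lists repeatedly.*

### 2.1 The Encoding without a Seed

Suppose the first list has N inner nodes. Read number c then returns

- (2, c+1) for c ≤ N,
- (2, c−N+1) for N < c ≤ 2N,
- (3, null) for c = 2N+1.

Fix j ≥ 0, and suppose that one relation R(*cnt*, *v*) contains the reads of both N = j and N = 2j+1. Run the encoded program with N = 2j+1, tracking the last node. Read number 2j+1 is the last read of the construction loop, and R allows it to return (3, null). The next write then goes to null, so the last node keeps its default value. The traversal reaches that node and fails. Hence the encoding is unsafe without a seed.

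### 2.2 What a Seed Can Repair

If the outer loop runs only once, N can be made part of the seed. The three cases above then form a linear invariant, as in [8]. The coding matters here: the two conflicting executions share their first j choices, so by Theorem 5.1 the binary seed admits no linear invariant.

For Listing 1 itself, no coding works. By Corollary 4.5, every invariant R(*seed*, *cnt*, *v*) defines multiplication, however the list lengths are coded into finitely many integers.

### 2.3 Comparison with Space Invariants

Replace the loop body by the following, where objects are single addresses:

```
p := alloc(null); write(p, p);
if (*) { x := read(p); assert(x = null ∨ x = p) }; reset
```

This program has the linear space invariant [11] "the object at address a is null or a". Its first read can return 1, and it can also take place at address 2. The time-indexed encoding is therefore unsafe without a seed, and every invariant R(*seed*, *cnt*, *v*) defines multiplication. Thus the translation of space invariants into time-indexed invariants described in [8] need not stay within any decidable arithmetic.

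## 3 Preliminaries

### 3.1 Programs

We use the language of [8], with a non-deterministic condition `*` and without uninterpreted predicates in source programs. Variables hold integers, addresses or objects. An object is a record of integers and addresses. Addresses are represented by integers, with null = 0 as the only address constant, and they can only be copied and compared for equality. All fields of defObj are 0.

All variables start at 0. Integer inputs are obtained from a sequence of choices, as in the *havoc* macro of [8].

The heap is a function h from ℤ to objects, initially constant with value defObj. An allocation increments a counter cnt_alloc and uses its new value as the address. Writes outside [1, cnt_alloc] have no effect.

A *stream* ω ∈ {0,1}^ℕ resolves the successive choices and so determines one execution. A program is *safe* if none of its executions fails an assertion.

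### 3.2 The R Encoding

The encoding of [8] replaces the heap by a counter cnt, an arbitrary but fixed address last_addr, and an object last. Initially cnt = cnt_alloc = 0 and last = defObj. Heap statements are rewritten as follows.

| Statement | Encoding |
|---|---|
| `p := alloc(e)` | `cnt_alloc++; if (last_addr = cnt_alloc) last := e; p := cnt_alloc` |
| `write(p, e)` | `if (last_addr = p ∧ 0 < p ≤ cnt_alloc) last := e` |
| `x := read(p)` | `cnt++; if (last_addr = p) { assert R(key, last); x := last } else { choose v; assume R(key, v); x := v }` |

In the base encoding, the *key* is cnt. To cover extensions proposed in [8], we allow the key to contain in addition the control location, cnt_alloc, and any program variables. The key is fixed from now on. The choice of v is native non-determinism, as permitted in [8], and consumes nothing from the stream.

A *fact* is a pair of a key value and an object. An *interpretation* is a set I of facts. We call I *ω-safe* if no run of the encoded program along ω fails when R is interpreted by I. Runs range over all values of last_addr and all choices of v.

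We give the set of interpretations the topology of pointwise convergence, which is compact and metrisable. A failing run ρ consumes a finite word w(ρ) of choices and tests finitely many facts. Let F(ρ) be the set of interpretations that answer these tests as in ρ. This set is open, and

> I is not ω-safe ⇔ I ∈ F(ρ) for some failing run ρ such that w(ρ) is a prefix of ω.  (1)

In particular, a limit of ω-safe interpretations is ω-safe.

### 3.3 Determinisations and Invariants

**Definition 3.1 (Determinisation).** A *determinisation* is a map D from a set G ⊆ ℤ^d of seeds to streams, such that every finite word is a prefix of some D(g).

Neither G nor D has to be computable. The determinisation behind the *havoc* macro of [8] is D₂, which maps g ≥ 0 to its binary digits, least significant first.

**Definition 3.2 (Invariants).** A *D-invariant* is a relation R between tuples in ℤ^d and facts such that, for every g ∈ G, the slice R_g = {f : R(g,f)} is D(g)-safe. A *plain invariant* is an interpretation that is ω-safe for every ω.

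A D-invariant is a time-indexed heap invariant of the determinised program. By [8], every safe program has one: let R_g consist of the facts of the reads in the execution along D(g). A plain invariant exists exactly when the encoding is safe without determinisation.

### 3.4 Definability

An *assertion language* is an expansion M of (ℤ, +, <), and "definable" means first-order definable. A relation is *linear* if it is definable in (ℤ, +, <). By Presburger's quantifier elimination, it is then a Boolean combination of linear inequalities and congruences.

A relation R *defines multiplication* if multiplication is definable in (ℤ, +, <, R). Such a relation is not definable in any assertion language with a decidable theory.

Our lower bounds use the following tool.

**Definition 3.3 (Avoiding family).** Let Σ be a finite alphabet with at least two letters. A family of words z_g : ℕ → Σ, indexed by g ∈ ℤ^d, is *avoiding* if for every n and every w ∈ Σⁿ there is a g with z_g(i) ≠ w(i) for all i < n.

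**Lemma 3.4.** *If the map (g,i) ↦ z_g(i) of an avoiding family is definable in M, then M defines multiplication.*

The proof is in Appendix A.1.

## 4 Determinisation of Restartable Programs

**Definition 4.1 (Restartable program).** A non-empty finite word u is a *round* if the execution that starts with the choices u returns to the initial location, with all program variables 0, having consumed exactly u. We fix one such return, and write T(u) and A(u) for the numbers of reads and allocations before it. A program is *restartable* if every finite word is a prefix of a round.

Restartable programs are safe. Typical examples are loops `while (true) { body; reset }` whose body is safe, makes at least one choice, and can always be brought to completion. Both programs of Section 2 are of this form.

### 4.1 Shifting Interpretations

After a round, the encoded program behaves as it did initially, up to a shift of time and addresses.

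For A ≥ 0, let σ_A add A to every positive address in a value and leave everything else unchanged. The *(T,A)-shift* of a state adds T to cnt, adds A to cnt_alloc, and applies σ_A to all other variables. Facts are shifted in the same way, component by component. Define

> I^{T,A} = { f : the (T,A)-shift of f belongs to I }.

Then (I^{T,A})^{T′,A′} = I^{T+T′, A+A′}.

**Lemma 4.2 (Simulation).** *Let I be ω-safe, and suppose that the execution along ω reaches a configuration with heap h after c reads. For every a ∈ ℤ, some run of the encoded program along ω under I, with last_addr = a, reaches the same location, program variables, allocation counter and stream position, with cnt = c and last = h(a).*

*Proof.* We use induction on the execution, for all a simultaneously. Only a read needs an argument. Let it access address p.

The run with last_addr = p asserts the fact (key, h(p)). This fact belongs to I, because I is ω-safe. The key does not depend on last_addr. Hence every run with last_addr ≠ p can choose v = h(p) and continue. ∎

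**Lemma 4.3 (Shift).** *If u is a round and I is uω-safe, then I^{T(u),A(u)} is ω-safe.*

*Proof.* Write T = T(u) and A = A(u). Suppose that a run ρ along ω, with last_addr = a, fails under I^{T,A}.

Apply Lemma 4.2 to the round u and the address σ_A(a). This address lies outside [1, A], so last = defObj after the round. The run under I therefore reaches the (T,A)-shift of the initial state of ρ, with ω as the remaining stream.

The shift maps each step under I^{T,A} to a step under I:

- Expressions and comparisons with last_addr commute with σ_A, which is injective and fixes null and defObj.
- A fresh address is positive, so it is shifted by A, as is cnt_alloc.
- We have 0 < p ≤ cnt_alloc if and only if 0 < σ_A(p) ≤ cnt_alloc + A.
- A fact belongs to I^{T,A} if and only if its shift belongs to I.

The round followed by the shift of ρ is thus a failing run along uω under I, a contradiction. ∎

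### 4.2 Eliminating the Seed

**Theorem 4.4 (Seed elimination).** *Let R be a D-invariant of a restartable program, for any determinisation D. Then R defines multiplication, or some pointwise limit of interpretations R_g^{T,A}, with g ∈ G and T, A ≥ 0, is a plain invariant.*

*Proof.* Let 𝒦 be the closure of the set of these interpretations, and suppose that 𝒦 contains no plain invariant. We construct an avoiding family.

*Finitely many counterexamples suffice.* By (1), the open sets F(ρ) cover the compact set 𝒦. Choose a finite subcover F(ρ₁), …, F(ρ_r). We may assume r ≥ 2, by repeating a run if necessary. Extend each w(ρ_j) to a round u_j. By (1),

> no member of F(ρ_j) is safe on a stream that begins with u_j.  (2)

*Aligning the rounds.* The rounds may differ in their numbers of reads and allocations. We therefore use the cyclic rotations

> U_j = u_j u_{j+1} ⋯ u_r u₁ ⋯ u_{j−1}.

They all have the same totals T = Σ_j T(u_j) and A = Σ_j A(u_j).

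*The family.* Let z_g(i) be the least j with R_g^{iT,iA} ∈ F(ρ_j), or 1 if there is none. For g ∈ G such a j exists. Membership in F(ρ_j) depends on finitely many fixed facts. Since T and A are constants, the (iT,iA)-shift of a fixed fact is a linear function of i. Hence (g,i) ↦ z_g(i) is definable in (ℤ, +, <, R).

*The family is avoiding.* Given w ∈ {1,…,r}ⁿ, choose g ∈ G such that D(g) begins with U_{w(0)} ⋯ U_{w(n−1)}. Let i < n. Applying Lemma 4.3 to the first ir rounds shows that R_g^{iT,iA} is safe on a stream that begins with u_{w(i)}. By (2), it does not belong to F(ρ_{w(i)}). Hence z_g(i) ≠ w(i).

By Lemma 3.4, R defines multiplication. ∎

**Corollary 4.5.** *The following hold for every restartable program.*

1. *If it has no plain invariant, then for every determinisation D, every D-invariant defines multiplication.*
2. *It has a linear D-invariant for some D if and only if it has a linear plain invariant.*

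*Proof.* Part 1 is immediate. In part 2, a plain invariant gives a D-invariant that ignores the seed.

Conversely, let R be a linear D-invariant. It does not define multiplication, so some sequence R_{g_n}^{T_n,A_n} converges to a plain invariant I. The relation f ∈ R_g^{T,A} is linear in f and y = (g,T,A). Write it as a Boolean combination of atoms α(y) ≤ λ(f) and α(y) ≡ λ(f) (mod m), where α and λ are affine.

Pass to a subsequence on which every α(y_n) has a constant residue modulo every m, and either is constant or tends to +∞ or −∞. Each atom then converges pointwise to a linear condition on f. Substituting these conditions gives a linear definition of I. ∎

Restartability cannot be dropped. By Section 2.2, a single iteration of Listing 1 has a linear invariant with a suitable seed, but no plain invariant.

## 5 The Binary Seed

For the determinisation D₂, linear invariants can be characterised without any assumption on the program.

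**Theorem 5.1.** *A program has a linear D₂-invariant if and only if there is a j ≥ 0 with the following property: for every w ∈ {0,1}^j, some linear interpretation I_w is ω-safe for all streams ω that begin with w.*

*Proof.* (⇐) Let R_g = I_w, where w consists of the j lowest digits of g. This is a finite case distinction on g mod 2^j.

(⇒) Write the invariant R without quantifiers. Let 2^j·m, with m odd, be a common multiple of its moduli. For w ∈ {0,1}^j, let G_w be the set of g ≥ 0 that are divisible by m and whose j lowest digits are w. All members of G_w have the same residue modulo 2^j·m.

Let g tend to infinity within G_w. The congruences in R do not change. At each fixed fact, an inequality in which g has a non-zero coefficient is eventually decided by the sign of that coefficient. Hence R_g converges to a linear interpretation I_w.

Suppose that I_w ∈ F(ρ), where w(ρ) and w are prefixes of a common stream. Let w′ be the longer of the two words. By the Chinese remainder theorem, G_w contains arbitrarily large g whose digits begin with w′. For large such g we have R_g ∈ F(ρ), since F(ρ) is open. By (1), R_g is not D₂(g)-safe, a contradiction. ∎

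## 6 Extensions

### 6.1 The RW Encoding and Tagging

Sections 4 and 5 use three properties of the encoding: the finiteness property (1), Lemma 4.3, and the form of the shift. We check them for two variants from [8].

The RW encoding stores in cnt_last the time of the last write to last_addr, or 0 if there was none. Its facts R(c,t) link read times to write times, and its facts W(t,v) link write times to objects. Lemma 4.2 holds with cnt_last in place of last. Indeed, the W-fact of each write is asserted when the write happens, and the R-fact of each read is asserted by the run that tracks its address.

Let the shift add T to positive write times and fix all other write times. The initial assertion W(0, defObj) is fixed by this shift. An address outside [1, A] still has cnt_last = 0 after a round. The proof of Lemma 4.3 therefore applies.

The tagging extension stores the location of the last write together with last. Locations are fixed by the shift, and an unallocated cell keeps its initial tag, so the same proof applies again.

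Theorems 4.4 and 5.1 and Corollary 4.5 thus hold for both variants. For RW, an invariant is the pair of relations R and W.

### 6.2 Arrays as Seeds

As an alternative to an integer, [8] reads the choices from an input array B. We let choice number t be 1 if B[t] ≠ 0. Quantifier-free formulas over arrays are not covered by Theorem 4.4, and they can do more. Consider the program

```
while (true) {
  if (*) b := 1;
  p := alloc(b); x := read(p); assert(x = b); reset
}
```

With the key cnt it has no plain invariant, since its first read can return both 0 and 1. So with integer seeds, every invariant defines multiplication. With an array seed, it has the invariant v = (if B[cnt−1] ≠ 0 then 1 else 0).

This advantage disappears if the program can consume choices without using the heap.

**Proposition 6.1.** *Suppose that a program has a round u with T(u) = A(u) = 0. If its determinisation by a single array B has an invariant given by a quantifier-free formula of linear arithmetic with reads of B, then it has a linear plain invariant.*

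*Proof.* Store streams in arrays that are 0 at negative indices. Let B_∞ store uuu⋯, and let I = R_{B_∞}. The graph of B_∞ is linear, and hence so is I.

Given ω, let B_n store uⁿω. By Lemma 4.3, R_{B_n} is ω-safe. Evaluating the formula at B_∞ and a fixed fact reads finitely many entries, and B_n agrees with B_∞ on these for large n. Thus R_{B_n} converges to I, which is therefore ω-safe. ∎

### 6.3 History Variables and Several Tracked Cells

One may try to escape Theorem 4.4 by giving R arguments that change during the execution and describe only the current round. We now allow this, and we also allow several tracked cells. Since such arguments can move all the work into the loop invariants, we now require the entire proof to be definable.

An *instrumentation* adds finitely many integer *history variables*. They have fixed initial values and do not influence the program. At each step they are updated by an arbitrary total function of the old scalar state and the new location and program variables. The *scalar state* consists of the location, all variables, and cnt_alloc. If the program is also determinised, the scalar state includes the seed and the stream position.

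A *fragment* is a non-empty finite partial map from addresses to objects. Given a relation Φ(e, a₁,v₁, …, a_k,v_k), a fragment is *allowed* at the scalar state e if Φ holds for all k-tuples of its cells, repetitions included.

**Definition 6.2 (k-cell proof).** The relation Φ is a *k-cell proof* if the following hold.

1. Every fragment of the initial heap is allowed at every initial scalar state.
2. If η is allowed at e, and a step that reads no address outside η leads from (e,η) to (e′,η′), then η′ is allowed at e′. Writes and allocations outside η leave η unchanged.
3. No fragment is allowed at a scalar state whose next step is a failing assertion.

This is a semantic form of cell morphing with k cells [5, 14]. By induction, every fragment of a reachable heap is allowed at the accompanying scalar state: before a read, add the accessed cell to the fragment, and remove it afterwards.

**Lemma 6.3.** *Apply the R encoding to an instrumented program, with any components of the scalar state as the key. The location invariants of any solution of the resulting Horn clauses form a 1-cell proof, where cnt is regarded as a history variable.*

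*Proof.* Let Φ(e,a,v) be the location invariant at last_addr = a and last = v. All conditions except the one for reads are clauses of the encoding.

For a read at p, an allowed fragment contains a cell (p,v). From Φ(e,p,v), the clauses give R(key,v) and Φ(e′,p,v). For every other cell (a,v′) of the fragment, Φ(e,a,v′) and R(key,v) give Φ(e′,a,v′). ∎

For k ≥ 1, let q_k be the program in Listing 2. Objects have a field `bit` and address fields p₀, …, p_k and `next`. Omitted fields are 0.

```
while (*) {
  choose bits b_1, …, b_k;  b_0 := (b_1 + … + b_k) mod 2;
  p_0 := alloc(bit = b_0); …; p_k := alloc(bit = b_k);
  top := alloc(p_0, …, p_k, next = top)
}
L: cur := top;
while (cur ≠ null) {
  x := read(cur);
  if (*) {
    y_0 := read(x.p_0); …; y_k := read(x.p_k);
    assert(y_0.bit + … + y_k.bit is even)
  }
  cur := x.next
}
```
*Listing 2. A list of records with even parity.*

Put K = k+2. Record i ≥ 0 consists of the *bit cells* iK+1, …, iK+k+1 and the *spine cell* (i+1)K. The content of the spine cell is a linear function of i.

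**Theorem 6.4.** *Let k ≥ 1. The program q_k has a linear (k+1)-cell proof without history variables or determinisation. For every instrumentation of q_k, the following hold.*

1. *Without determinisation, every k-cell proof defines multiplication.*
2. *With any determinisation, every 1-cell proof defines multiplication.*
3. *With any determinisation, no k-cell proof is linear.*

*Proof.* The (k+1)-cell proof is given in Appendix A.2. For the lower bounds, let E be the set of the 2^k vectors in {0,1}^{k+1} with even parity. For w ∈ Eⁿ, let e_w be the scalar state at L after the records w(0), …, w(n−1) have been built. In parts 2 and 3, we take a seed whose stream builds w and then checks every record.

*Part 1.* Let e be a scalar state with cnt_alloc = nK, let i < n, and let b ∈ {0,1}^{k+1}. Let η_{i,b} be the fragment that consists of the n spine cells, with their intended contents, and the bit cells of record i, filled with b. Let X_e(i) be the set of those b for which η_{i,b} is allowed at e. The relation b ∈ X_e(i) is definable from Φ, because membership of a cell in η_{i,b} is linear.

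The sets X_{e_w}(i) have three properties.

- They contain w(i), since η_{i,w(i)} is a fragment of the actual heap.
- They contain no odd vector b. The run that checks only record i reads only within η_{i,b} and fails, which would contradict Definition 6.2.
- They omit some even vector. Otherwise, take an odd b. Any k cells of η_{i,b} leave out one of its k+1 bit cells. Flipping that bit gives an even b′ such that these k cells also belong to η_{i,b′}. So η_{i,b} would be allowed.

Let z_e(i) be the lexicographically least vector in E \ X_e(i), with a fixed default where this is undefined. Then z_{e_w}(i) ≠ w(i) for all i < n. The family is definable and avoiding, and Lemma 3.4 applies.

*Part 2.* We repeat the argument for a 1-cell proof. Only the second property needs a new justification, because the choices are now fixed by the seed.

In a 1-cell proof, a fragment is allowed as soon as each of its cells is. If η_{i,b} is allowed, then so is the whole allocated heap with record i replaced by b. The run on this fragment checks the records in turn, so it fails if b is odd.

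*Part 3.* Let N = (k+1)n. Let Y_w ⊆ {0,1}^N be the set of fillings of all bit cells that, together with the spine, form a fragment allowed at e_w. Then Y_w is the solution set of a k-CNF, and w ∈ Y_w. Since every record is checked, Y_w ⊆ Eⁿ. Every solution is therefore *isolated*: flipping any one bit gives a non-solution.

A k-CNF in N variables has at most 2^{N−N/k} isolated solutions [16]. Hence the number of distinct sets Y_w is at least

> 2^{kn} / 2^{N−N/k} = 2^{n/k}.

Suppose that Φ is linear, with atoms α(e) ≤ λ(cells) and α(e) ≡ λ(cells) (mod m). On the cells in question, each λ takes values in an interval of length O(n). As e varies, each atom therefore defines only O(n) different relations on these cells. So there are only polynomially many sets Y_w, a contradiction for large n. ∎

**Corollary 6.5.** *Let M be an assertion language and let k ≥ 1. Allow arbitrary instrumentations, without determinisation. Then M defines multiplication if and only if every program with an M-definable (k+1)-cell proof has an M-definable k-cell proof.*

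*Proof.* If M does not define multiplication, then q_k separates the two classes.

Conversely, take any safe program, and add a history variable that codes the sequence of all earlier locations and program variable values. A reachable scalar state e then determines the heap h_e. The relation "e is reachable and h_e(a) = v" is a 1-cell proof, and gives a k-cell proof by ignoring the other cells. It is recursively enumerable, and so it is definable from addition and multiplication. ∎

By Lemma 6.3 and Theorem 6.4, the program q₁ defeats every combination of the R encoding with integer seeds and history variables, in every assertion language with a decidable theory. With a second tracked cell, it has a linear proof that needs neither.

## 7 Related Work

*Invariant-based encodings.* The closest work is [8], from which we take the encodings, the binary and array seeds, and the list example. It proves completeness for unrestricted interpretations and studies solvability by experiment. It builds on space invariants [11] and on encodings of quantified array invariants [5, 14]. To our knowledge, the effect of determinisation on the definability of these invariants has not been studied.

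*Auxiliary variables and hierarchies.* History and prophecy variables are the classical means of making local proof rules complete [1, 15]. They are also used to remove quantifiers from invariants [9, 13]. Hoenicke, Majumdar and Podelski [10] study a hierarchy of thread-modular proofs that relate k threads, as an alternative to auxiliary state. Corollary 6.5 concerns the analogous hierarchy for heap cells, and identifies when history variables collapse it. The counting argument for parity blocks in Theorem 6.4(3) follows Paturi, Pudlák and Zane [16].

*Expressiveness of assertion languages.* Cook [7] made expressiveness a hypothesis of completeness, and linear arithmetic is known not to satisfy it [3, 18]. Those results rest on programs that compute non-linear relations. In our examples the programs only copy values and test parities, and the need for multiplication comes from the encoding.

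*Expansions of Presburger arithmetic.* Coding arbitrary finite patterns is an established way to define multiplication or prove undecidability. It has been applied to the primes under Dickson's conjecture [2], to the square-free integers [4], and to recurrence sequences [12]. Lemma 3.4 is a tool of this kind. We prove it in full because we know of no published statement that covers it. Its first step constructs what learning theory calls a pseudo-cube [6], and its last step is classical [17].

## 8 Conclusion

For restartable programs, an integer seed removes the spurious counterexamples of a time-indexed heap encoding only through invariants that define multiplication. For arbitrary programs, the binary seed gives linear invariants only a finite case split. Arrays, richer keys and additional tracked cells can therefore decide whether a solver has any invariant to find.

We have not treated the caching extension of [8], and two questions remain open. We have not characterised quantifier-free invariants over array seeds for programs that cannot idle, or for the separate array per call site used in the implementation of [8]. For k ≥ 2, with history variables and determinisation together, we have excluded linear k-cell proofs of q_k, but we do not know whether every such proof defines multiplication.

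## A Appendix

### A.1 Proof of Lemma 3.4

Let r = |Σ|. We call a collection of sets *uniformly definable* if a single formula of M defines each of them for suitable integer parameters. We show that the non-empty finite subsets of ℕ are uniformly definable.

By adding a parameter t ≥ 0, we may assume that the family contains all suffixes i ↦ z_g(i+t) of its members. Let P(n) be the number of prefixes of length n of members. Each prefix avoids (r−1)ⁿ words, so P(n) ≥ (r/(r−1))ⁿ. Also P(m+n) ≤ P(m)P(n). By Fekete's lemma, P(n)^{1/n} converges to some β > 1.

**Step 1: Prescribing agreement on blocks.** *For every N ≥ 1 and all sufficiently large L, the following holds. For every H ⊆ [0,N), there are two members that, for each j < N, differ somewhere on the block [jL, (j+1)L) exactly when j ∈ H.*

For fixed N, we have P(NL)/P(L)^{N−1} = β^{L+o(L)}. So for large L,

> P(NL) > N·P(L)^{N−1}.

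Consider the prefixes of length NL. A *line in direction j* is a maximal set of them that agree outside block j. There are at most N·P(L)^{N−1} lines in total.

Repeatedly delete a prefix that is the only remaining one on some line. Each line causes at most one deletion, so some prefixes remain. Every remaining prefix has a different remaining prefix on each line through it.

Start from a remaining prefix and move once in each direction j ∈ H. The first and last prefixes differ on exactly the blocks in H.

**Step 2: Sparse sets with definable subsets.** *There is one formula such that, for all n and m, it defines every subset of some set of n natural numbers whose pairwise distances are at least m.* We call these numbers *anchors*.

Apply Step 1 with N = 4n and L ≥ m. For X ⊆ [0,n), choose a pair of members that agree on exactly the blocks 4i+1 and 4i+2 with i ∈ X. Call x ∈ [0, NL−2L] *X-quiet* if this pair agrees on [x, x+2L). This condition is definable from the parameters of the pair, L, and the bound NL.

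For i ∈ X, the point (4i+1)L is X-quiet. Conversely, [x, x+2L) contains the block with index ⌈x/L⌉. So every X-quiet point lies in a *zone* (4iL, (4i+2)L] with i ∈ X. Points of the same zone are less than 2L apart, and points of different zones are more than 2L apart.

Let the anchor a_i be the least [0,n)-quiet point of zone i. The anchors are exactly the [0,n)-quiet points x with no such point in [x−2L, x). The set {a_i : i ∈ X} consists of the anchors at distance less than 2L from an X-quiet point. Both descriptions use fixed formulas.

It follows that labellings of the anchors by a fixed finite set are uniformly definable, using one subset for each label.

**Step 3: Arbitrary finite sets.** Let S ⊆ [0,m) be non-empty, where m ≥ r. Take anchors at distances at least m, and divide them into consecutive groups Γ_s, one for each s ∈ S. Choose their number so that each group has one anchor for each r-element set J ⊆ [0,m).

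The intervals [a, a+m) starting at the anchors are disjoint. So there is a finite word w such that, whenever a is an anchor for J, the map j ↦ w(a+j) sends J onto Σ. Let z be a member that avoids w. Then j ↦ z(a+j) is not constant on J, since a constant value would coincide with w(a+j) for some j ∈ J.

For s ∈ S, put

> C_s = { j ∈ [0,m) : z(a+j) = z(a+s) for all a ∈ Γ_s }.

This set contains s. It contains no r-element set J, because j ↦ z(a+j) would then be constant on J at the anchor a ∈ Γ_s for J. Hence s is the t_s-th smallest element of C_s, for some t_s < r.

Label each anchor a ∈ Γ_s by the letter z(a+s), the number t_s, and a flag that marks the first anchor of the group. The set of possible labels depends only on r, and the flags make the groups definable.

Now j ∈ S holds exactly when there is a group, labelled with a number t, such that j is the t-th smallest j′ ∈ [0,m) for which z(a+j′) equals the letter label of a at every anchor a of the group. Since t < r, this is a single formula, independent of S and m.

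**Step 4: Multiplication.** Let x ≥ 1 and y ≥ 0. Consider the sets defined by the formula of Step 3, for arbitrary parameters, that contain 0 and are closed under adding x as long as the result is at most y. Then x divides y if and only if all these sets contain y. The forward direction follows by induction. For the converse, take the set of multiples of x in [0,y].

Divisibility is thus definable. So is squaring, because x² + x is the least positive common multiple of x and x+1. Finally, 2xy = (x+y)² − x² − y². ∎

### A.2 The Linear (k+1)-Cell Proof of q_k

Let Φ be the conjunction of the following conditions. Each is required whenever the cells that it mentions occur among the k+1 arguments of Φ.

1. The scalar variables have their intended values:
   - The variable top is a non-negative multiple of K.
   - The difference cnt_alloc − top is the number of bit cells allocated for the unfinished record, which is determined by the location.
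   - Once assigned in the current iteration, p_j = top+j+1, and the b_j are bits with an even sum.
   - In the second loop, cur is a multiple of K in [0, top], and it is positive inside the body.
   - Once read in the current iteration, x is the intended content of the spine cell cur.
2. Every spine cell with an address in [1, top] has its intended content.
3. The allocated bit cells of the unfinished record contain the corresponding b_j.
4. The k+1 bits of every finished record have an even sum.
5. When j bits have been read during a check, the sum of y₀.bit, …, y_{j−1}.bit and the remaining k+1−j bits of that record is even.

These conditions are linear, each mentions at most k+1 cells, and they hold initially. They are preserved as follows.

- Allocating a bit cell establishes condition 3 for that cell.
- Allocating a spine cell establishes condition 2 from condition 1, and condition 4 from conditions 1 and 3.
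- Reading a spine cell establishes the condition on x from condition 2.
- Entering a check establishes condition 5 from condition 4.
- Reading bit j establishes condition 5 for j+1 from its instance for j. That instance involves the cell being read, which belongs to the fragment by Definition 6.2.
- The remaining steps do not access the heap and maintain condition 1 directly.

For j = k+1, condition 5 mentions no cell and is the asserted property. Hence Φ is a (k+1)-cell proof. ∎
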